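# Equivalence of Regularization Techniques for Sparse Kernel Models: Order $n^{1-1/d}$ Additional Units Are Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

Tikhonov, Ivanov, Phillips, and Miller regularizations are equivalent in a reproducing kernel Hilbert space, but not when solutions are restricted to $n$ kernel units. The number of additional units that closes the resulting duality gap, with no loss in norm or empirical error, is determined up to constant factors. For gaussian and Matérn kernels and separated inputs in $\mathbb R^d$, its worst-case order is $n^{1-1/d}$, uniformly in the sample size and the outputs. When only the condition number $\kappa$ of the Gram matrix is bounded, the order is $\lceil\min\{1,(\kappa-1)^2\}\,n\rceil$. For clustered inputs, exactly $n$ additional units may be needed, even on the line. The main tool is a theorem of Shapley-Folkman type for nonseparable quadratic functions.

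## 1 Introduction

For a nonempty set $X$, a kernel $K$ on $X$, and a data sample $\mathbf z=\{(x_i,y_i)\in X\times\mathbb R,\ i=1,\dots,m\}$, kernel methods look in the reproducing kernel Hilbert space of $K$ for a function $f$ that makes two quantities small: the norm $\|f\|_K$ and the empirical error
$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
There are four classical ways to balance them. Tikhonov regularization minimizes $\Phi_\gamma(f)=\mathcal E_{\mathbf z}(f)+\gamma\|f\|_K^2$. Ivanov regularization minimizes the error subject to $\|f\|_K\le r$. Phillips (or Morozov) regularization minimizes the norm subject to $\mathcal E_{\mathbf z}(f)\le\eta^2$. Miller regularization imposes both constraints. By convexity, the four techniques have the same solutions when their parameters are suitably matched (Bertero, 1989).

These solutions generally use all the $m$ units $K_{x_i}=K(x_i,\cdot)$, so one often restricts the search to combinations of $n\ll m$ of them (Zhang, 2002; Kůrková & Sanguineti, 2005). The restriction destroys convexity. Gnecco and Sanguineti (2010) reviewed the equivalence for the unrestricted problems and then estimated the accuracy of sparse solutions for each technique. They pointed out that arguments available for Tikhonov regularization do not carry over to all the constrained problems. This suggests a question that, to our knowledge, has not been posed: how much of the equivalence survives sparsity?

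We measure the loss in units. For each $\gamma$, the best $n$-term value of $\Phi_\gamma$ gives Lagrangian lower bounds for the constrained $n$-term problems. Let $k_n$ be the least integer such that, for all values of the parameters, the best of these bounds is met by a feasible function with $n+k_n$ units. The classical equivalence corresponds to $k_n=0$, and averaging two $n$-term functions shows that $k_n\le n$. Our main result is that for separated inputs in $\mathbb R^d$ and rapidly decaying kernels, $k_n=O(n^{1-1/d})$, and that this order is attained. So the equivalence is restored by a vanishing fraction of additional units and, on the line, by a bounded number of them.

It is known that penalized and constrained problems may differ without convexity (Lorenz & Worliczek, 2013; Tillmann, Bienstock, Lodi, & Schwartz, 2024). The standard quantitative bounds on such gaps rest on the Shapley-Folkman lemma (Starr, 1969), which requires a separable structure (Aubin & Ekeland, 1976; Dey & Xu, 2026). Closest to our work, Askari, d'Aspremont, and El Ghaoui (2022) closed a duality gap in sparse regression with a number of additional variables equal to the rank of the data matrix plus two. Kernel problems are not separable, and their matrices typically have full rank. We know of no earlier bound for them below the trivial one.

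Section 2 defines $k_n$ and relates it to the four techniques. Sections 3 and 4 prove the upper and lower estimates for separated inputs. Section 5 shows that good conditioning alone does not give a sublinear bound, and section 6 shows that separation cannot be dropped. Section 7 discusses algorithms. The appendix states the two specialized published results used in the proofs.

## 2 Comparison of Regularization Techniques Under Sparsity

Throughout, the Gram matrix $\mathcal K=(K(x_i,x_j))$ is positive definite. For $c\in\mathbb R^m$, we let $f_c=\sum_ic_iK_{x_i}$, so that
$$\|f_c\|_K^2=c^T\mathcal Kc,\qquad m\,\mathcal E_{\mathbf z}(f_c)=\|\mathcal Kc-y\|_2^2 .\tag{2.1}$$
We write $|f_c|_0=|c|_0$ for the number of nonzero coefficients and call $f_c$ an $n$-term function if $|c|_0\le n$. The symbol $\circ$ denotes the entrywise product.

The optimal values of the Tikhonov, Ivanov, and Phillips problems over $n$-term functions are
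$$T_n(\gamma)=\min\Phi_\gamma(f),\qquad I_n(r)=\min_{\|f\|_K\le r}\mathcal E_{\mathbf z}(f),\qquad P_n(\eta)=\min_{\mathcal E_{\mathbf z}(f)\le\eta^2}\|f\|_K^2,$$
where $\min\emptyset=+\infty$. Let $\Psi(f)=(\|f\|_K^2,\mathcal E_{\mathbf z}(f))$, order $\mathbb R^2$ componentwise, and set
$$\mathcal A_n=\{a\in\mathbb R^2:\ a\ge\Psi(f)\text{ for some $n$-term function }f\}.$$
Thus $(r^2,\eta^2)\in\mathcal A_n$ if and only if Miller's two constraints are satisfied by an $n$-term function. We define
$$k_n=\min\{k\ge0:\ \operatorname{conv}\mathcal A_n\subseteq\mathcal A_{n+k}\}.$$

**Proposition 1 (duality).** *For every sample and every positive integer $n$, the following hold:*

*i. $\operatorname{conv}\mathcal A_n=\{a:\ \gamma a_1+a_2\ge T_n(\gamma)\text{ for all }\gamma>0\}$.*

*ii. Every $a\in\operatorname{conv}\mathcal A_n\setminus\mathcal A_n$ satisfies $a\ge(1-t)\Psi(f_0)+t\Psi(f_1)$, where $t\in[0,1]$ and $f_0,f_1$ minimize the same $\Phi_\gamma$, $\gamma>0$, over $n$-term functions. In particular, $k_n\le n$.*

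*iii. Each of the following conditions is equivalent to $k\ge k_n$:*
$$I_{n+k}(r)\le\sup_{\gamma>0}\big(T_n(\gamma)-\gamma r^2\big)\le I_n(r)\quad\text{for all }r\ge0,\tag{2.2}$$
$$P_{n+k}(\eta)\le\sup_{\gamma>0}\frac{T_n(\gamma)-\eta^2}{\gamma}\le P_n(\eta)\quad\text{for all }\eta\ge0.\tag{2.3}$$

*iv. For fixed $m$, $k_n$ is a lower semicontinuous function of $(\mathcal K,y)$.*

**Proof.** (i) On a given support, a function whose norm exceeds that of the least-squares solution is no better than that solution in either component of $\Psi$. Hence $\mathcal A_n=\mathcal C+\mathbb R_+^2$, where $\mathcal C$ is the image under $\Psi$ of a compact set of $n$-term functions. So $\operatorname{conv}\mathcal A_n$ is closed and is the intersection of its supporting half-planes. Their normals are nonnegative, and the inequalities with normals $(0,1)$ and $(1,0)$ are limits of those with normals $(\gamma,1)$.

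(ii) Take a minimal point $a'\le a$ of $\operatorname{conv}\mathcal A_n$ and a supporting line at $a'$. Then $a'$ is a convex combination of two points of $\mathcal C$ on that line. If the line were horizontal or vertical, minimality would give $a'\in\mathcal C$, and so $a\in\mathcal A_n$. Hence its normal is $(\gamma,1)$ with $\gamma>0$. As the components of $\Psi$ are convex, the function $(1-t)f_0+tf_1$ shows that $a\in\mathcal A_{2n}$.

(iii) By item i, the middle term of equation 2.2 is the least $a_2$ with $(r^2,a_2)\in\operatorname{conv}\mathcal A_n$. The middle term of equation 2.3 is the least $a_1$ with $(a_1,\eta^2)\in\operatorname{conv}\mathcal A_n$.

(iv) Let $k_n>k$. By item ii, there are $t$ and $n$-term coefficient vectors $c^0,c^1$ such that no $c$ with $|c|_0\le n+k$ satisfies $\Psi(f_c)\le(1-t)\Psi(f_{c^0})+t\Psi(f_{c^1})$. Suppose that such vectors $c$ existed for a sequence of data converging to $(\mathcal K,y)$. They would be bounded, since $\mathcal K$ is positive definite, and a limit point would give a contradiction. ∎

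Table 1 summarizes the estimates proven in the following sections.

**Table 1: Additional Units Needed to Restore the Equivalence.**

| Class of problems | Worst-case $k_n$ | Reference |
|---|---|---|
| Gaussian or Matérn kernel, separated inputs in $\mathbb R^d$ | order $n^{1-1/d}$ | theorems 1 and 3 |
| Any kernel, condition number of $\mathcal K$ at most $\kappa$ | order $\lceil\min\{1,(\kappa-1)^2\}\,n\rceil$ | theorem 4 |
| Gaussian kernel, arbitrary distinct inputs in $\mathbb R$ | exactly $n$, for $n\ge2$ | theorem 5 |

## 3 Upper Estimates for Separated Inputs

We write $\alpha=1-1/d$. The conditions on the kernel in the next assumption hold for the gaussian and Matérn kernels.

**Assumption 1.** Let the following hold:

- $X=\mathbb R^d$ and $K(u,v)=\varphi(u-v)$, where $\varphi$ is continuous and has an everywhere positive Fourier transform.
- $|\varphi(u)|=O(\|u\|_2^{-s})$ at infinity, for some $s>d+1$.
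- $\|x_i-x_j\|_2\ge q>0$ for $i\ne j$.

**Theorem 1.** *Under assumption 1, there is a constant $B$, depending only on $\varphi$, $q$, and $d$, with the following property. Let $f_0,f_1$ be linear combinations of the units $K_{x_i}$, $t\in[0,1]$, and $\nu=(1-t)|f_0|_0+t|f_1|_0$. Then some combination $f$ of the units used by $f_0$ and $f_1$ satisfies*
$$\Psi(f)\le(1-t)\Psi(f_0)+t\Psi(f_1),\qquad |f|_0\le\nu+B(1+\nu)^{\alpha}.$$
*In particular, $k_n\le B(1+n)^{1-1/d}$ for all $m$, $y$, and $n$.*

We deduce this from a statement about quadratic functions. Let $|\cdot|$ be the maximum norm on $\mathbb Z^d$, and let $F:\mathbb Z^d\to[0,\infty)$ be an even function with
$$\mu_0=\sum_uF(u)<\infty,\qquad\mu_1=\sum_u|u|F(u)<\infty .$$

**Theorem 2.** *Let $\Lambda\subset\mathbb Z^d$ be finite and $\lambda>0$. For $l=1,\dots,p$, let $Q_l(c)$ be the sum of $c^TA_lc$ and an affine function of $c\in\mathbb R^\Lambda$, where $A_l$ is symmetric and*
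$$A_l\succeq\lambda I,\qquad|(A_l)_{ij}|\le F(i-j).\tag{3.1}$$
*There is $B=B(d,p,\lambda,F)$ such that for all $c^0,c^1\in\mathbb R^\Lambda$ and $t\in[0,1]$, some $c$ supported in the union of their supports satisfies*
$$Q_l(c)\le(1-t)Q_l(c^0)+tQ_l(c^1)\quad(l=1,\dots,p),\qquad|c|_0\le\nu+B(1+\nu)^\alpha,$$
*where $\nu=(1-t)|c^0|_0+t|c^1|_0$.*

**Proof of Theorem 1.** Label $x_i$ by the lattice point $\lfloor\sqrt d\,x_i/q\rfloor$. By separation, the labels are distinct. With this indexing, $|\mathcal K_{ij}|\le F_1(i-j)$, where $F_1(u)=C(1+|u|)^{-s}$ and $C$ depends only on $\varphi,q,d$. The entries of $\mathcal K^2$ are bounded in the same way by the convolution $F_1*F_1$. As $s>d+1$, the function $F=F_1+F_1*F_1$ has finite $\mu_0$ and $\mu_1$.

Theorem 7 in the appendix bounds the eigenvalues of $\mathcal K$ and $\mathcal K^2$ from below. So theorem 2 applies to the two functions in equation 2.1. The bound on $k_n$ follows by proposition 1(ii). ∎

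The proof of theorem 2 takes most coefficients from either $c^0$ or $c^1$. The difficulty is that interactions across the resulting boundary must be paid for exactly, in all the $Q_l$ at once, although the coefficients may have arbitrary magnitudes. We proceed in four steps:

1. The indices are ordered so that every initial segment has a small boundary.
2. The difference $c^1-c^0$ is shrunk at a few indices. This creates slack in every $Q_l$, proportional to the square of the largest remaining entry.
3. A few intervals of the order are selected so that all the linear terms balance. The slack pays for their boundaries when $t\in[1/4,1/2]$.
4. Smaller values of $t$ are reached by an iteration that contracts the number of surplus coefficients.

In the rest of this section, constants depend only on $d,p,\lambda,F$. Step 1 is a form of nested dissection (George, 1973).

**Proposition 2 (ordering).** *Every set $D\subset\mathbb Z^d$ of $N\ge1$ points has a linear order in which each initial segment $U$ satisfies*
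$$\sum_{i\in U,\ j\in D\setminus U}F(i-j)\le C_1N^\alpha .$$

**Proof.** For $d=1$, use the natural order. At most $|u|$ pairs with difference $u$ are separated, so the sum is at most $\mu_1$.

Let $d\ge2$, $N\ge2$, and $J=\lceil N/(4d)\rceil$. For each coordinate $h$, let $a_h$ and $b_h$ be its $J$th smallest and $J$th largest values on $D$, counted with multiplicity. At most $2d(J-1)<N/2$ points lie outside the box $\prod_h[a_h,b_h]$. So for some $h$, the integer $\ell=b_h-a_h$ satisfies $\ell+1>(N/2)^{1/d}\ge1$, whence $\ell\ge N^{1/d}/4$.

Each of the $\ell$ integers $w\in[a_h,b_h)$ splits $D$ into $\{i_h\le w\}$ and $\{i_h>w\}$, both of size at most $(1-\frac1{4d})N$. A pair $i,j$ is separated by at most $|i-j|$ of these splits. Hence for one split, the sum of $F(i-j)$ over the separated pairs is at most $N\mu_1/\ell\le4\mu_1N^\alpha$.

Put one part before the other, and order each recursively. An initial segment divides at most one of the two parts. The claim follows by induction, with $C_1=4\mu_1/\big(1-(1-\frac1{4d})^\alpha\big)$. ∎

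Step 2 uses the localization identity familiar from Schrödinger operators (Cycon, Froese, Kirsch, & Simon, 1987) and a sliding window in the spirit of Sjöstrand (1995).

**Proposition 3 (shrinking).** *There are constants $C_2,\beta>0$ such that for every $\delta\in\mathbb R^\Lambda$, some $w\in[0,1]^\Lambda$, equal to $1$ at all but $C_2$ indices at most, satisfies*
$$(w\circ\delta)^TA_l(w\circ\delta)\le\delta^TA_l\delta-\beta\|\delta\|_\infty^2\qquad(l=1,\dots,p).$$

**Proof.** Extend $\delta$ by zero to $\mathbb Z^d$, and fix a positive even integer $L\ge2^{d+3}\mu_1/\lambda$. For $z\in\mathbb Z^d$, let $\psi^z_i=\max\{0,1-|i-z|/L\}$. Choose $z$ to maximize $M=\|\psi^z\circ\delta\|_2^2$, and write $\psi=\psi^z$. Then $M\ge\|\delta\|_\infty^2$.

By maximality, the sum of $\delta_i^2$ over any lattice cube of radius $L/2$ is at most $4M$. The support $Z$ of $\psi$ is covered by $2^d$ such cubes. So the sum of $\delta_i^2$ over any translate of $Z$ is at most $2^{d+2}M$.

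Let $g=\psi\circ\psi\circ\delta$ and $A=A_l$. By symmetry,
$$g^TA\delta=(\psi\circ\delta)^TA(\psi\circ\delta)+\frac12\sum_{i,j}(\psi_i-\psi_j)^2A_{ij}\delta_i\delta_j .$$
Only pairs with an index in $Z$ contribute to the last term, and $(\psi_i-\psi_j)^2\le|i-j|/L$. By the Cauchy-Schwarz inequality, the absolute value of that term is at most
$$\sum_u\frac{|u|}LF(u)\sum_{i\in Z}|\delta_i||\delta_{i+u}|\le\frac{2^{d+2}\mu_1M}{L}\le\frac{\lambda M}2 .$$
Thus $g^TA\delta\ge\lambda M/2$, while $g^TAg\le\mu_0M$. For $\sigma=\lambda/(2\mu_0)\le1/2$, we get
$$(\delta-\sigma g)^TA(\delta-\sigma g)\le\delta^TA\delta-\frac{\lambda^2}{4\mu_0}M .$$
Take $w=1-\sigma\,\psi\circ\psi$, $\beta=\lambda^2/(4\mu_0)$, and $C_2=(2L)^d$. None of these depends on $l$. ∎

Step 3 relies on a theorem of Stromquist and Woodall (1985). Grandoni, Ravi, Singh, and Zenklusen (2014) used splittings of this kind to merge matchings under linear budgets.

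**Proposition 4 (splitting).** *Let $e^1,\dots,e^P\in\mathbb R^N$ and $\theta\in[0,1]$. There is $\chi\in[0,1]^N$, with at most $4P$ entries outside $\{0,1\}$, such that*
$$\sum_i(\chi_i-\theta)e^l_i=0\quad(l=1,\dots,P),\qquad\sum_{i<N}|\chi_{i+1}-\chi_i|\le4P .$$

**Proof.** Regard the positive and negative parts of each $e^l$ as densities on $[0,N]$, constant on the cells $(i-1,i)$. Discard those that vanish and normalize the others. By theorem 6 in the appendix, a union $W$ of at most $2P$ disjoint intervals carries the fraction $\theta$ of each. Let $\chi_i$ be the length of $W\cap(i-1,i)$. Each interval accounts for at most two fractional entries and contributes at most $2$ to the variation. ∎

**Proposition 5 (merging).** *Let $\theta\in[1/4,1/2]$. For all $c^0,c^1$, some $c$ supported in the union of their supports satisfies*
$$Q_l(c)\le(1-\theta)Q_l(c^0)+\theta Q_l(c^1)\qquad(l=1,\dots,p),$$
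$$|c|_0\le(1-\theta)|c^0|_0+\theta|c^1|_0+C_3\big(|c^0|_0+|c^1|_0\big)^\alpha .$$

**Proof.** Let $\delta=c^1-c^0$, let $D$ be its support, and let $N=|D|\le|c^0|_0+|c^1|_0$. We may assume $N\ge1$. For $\bar c=c^0+\theta\delta$,
$$(1-\theta)Q_l(c^0)+\theta Q_l(c^1)=Q_l(\bar c)+\theta(1-\theta)\,\delta^TA_l\delta .\tag{3.2}$$
Apply proposition 3 successively $J$ times, with $J$ to be chosen below. The resulting vector $\tilde\delta$ is supported in $D$ and differs from $\delta$ at no more than $JC_2$ indices. Let $\tau=\|\tilde\delta\|_\infty$. The maximum norm does not increase along these steps, so
$$\tilde\delta^TA_l\tilde\delta\le\delta^TA_l\delta-J\beta\tau^2.\tag{3.3}$$

Order $D$ by proposition 2. Apply proposition 4 to the $P=p+1$ vectors
$$e_i^l=\tilde\delta_i\big(\partial_iQ_l(\bar c)+(1-2\theta)(A_l\tilde\delta)_i\big)\quad(l\le p),\qquad e_i^{P}=\mathbf 1[c_i^1\ne0]-\mathbf 1[c_i^0\ne0].$$
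Define $c_i=\bar c_i+(\chi_i-\theta)\tilde\delta_i$ on $D$, and $c_i=c_i^0$ elsewhere. We expand $Q_l$ around $\bar c$ and use the identities
$$(\chi_i-\theta)(\chi_j-\theta)=\tfrac12\big((\chi_i-\theta)^2+(\chi_j-\theta)^2-(\chi_i-\chi_j)^2\big),$$
$$(\chi_i-\theta)^2=\theta(1-\theta)+(1-2\theta)(\chi_i-\theta)-\chi_i(1-\chi_i).$$
The terms linear in $\chi-\theta$ add up to $\sum_i(\chi_i-\theta)e_i^l=0$. What remains is
$$Q_l(c)=Q_l(\bar c)+\theta(1-\theta)\tilde\delta^TA_l\tilde\delta-\sum_i\chi_i(1-\chi_i)\tilde\delta_i(A_l\tilde\delta)_i-\sum_{i<j}(\chi_i-\chi_j)^2(A_l)_{ij}\tilde\delta_i\tilde\delta_j .\tag{3.4}$$

The first sum has at most $4P$ nonzero terms, so its absolute value is at most $P\mu_0\tau^2$. In the second, bound $(\chi_i-\chi_j)^2\le|\chi_i-\chi_j|$ by the variation of $\chi$ between $i$ and $j$ along the order. Each increment of $\chi$ is then multiplied by the boundary sum of one initial segment. By propositions 2 and 4, the second sum is at most $4PC_1N^\alpha\tau^2$ in absolute value.

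Since $\theta(1-\theta)\ge3/16$, equations 3.2 to 3.4 give the required inequalities for
$$J=\Big\lceil\frac{16P}{3\beta}\big(\mu_0+4C_1N^\alpha\big)\Big\rceil .$$

It remains to count. If $\tilde\delta_i=\delta_i$ and $\chi_i\in\{0,1\}$, then $c_i=c_i^0+\chi_i\delta_i$, and so
$$\mathbf 1[c_i\ne0]=\mathbf 1[c_i^0\ne0]+\chi_ie_i^P .$$
There are at most $JC_2+4P$ other indices in $D$, and at each of them the right-hand side is nonnegative. As $\sum_i\chi_ie_i^P=\theta(|c^1|_0-|c^0|_0)$, the bound on $|c|_0$ follows. ∎

**Proof of Theorem 2.** By symmetry, assume $0<t\le1/2$. For $H=\lfloor\log_2(1/t)\rfloor$, one has $\theta=t^{1/H}\in[1/4,1/2]$. Let $v^0=c^1$, and obtain $v^{j+1}$ by applying proposition 5 to the pair $c^0,v^j$. Then
$$Q_l(v^j)\le(1-\theta^j)Q_l(c^0)+\theta^jQ_l(c^1).$$
Let $\nu_j=(1-\theta^j)|c^0|_0+\theta^j|c^1|_0$. We show by induction that $|v^j|_0\le\nu_j+B(1+\nu_j)^\alpha$, which is clear for $j=0$.

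Set $\sigma=1+\nu_{j+1}$. From $\nu_{j+1}=(1-\theta)|c^0|_0+\theta\nu_j$, we get $|c^0|_0\le2\sigma$ and $1+\nu_j\le\sigma/\theta\le4\sigma$. Hence $|c^0|_0+|v^j|_0\le(6+4B)\sigma$, and
$$|v^{j+1}|_0-\nu_{j+1}\le\theta B(\sigma/\theta)^\alpha+C_3(6+4B)^\alpha\sigma^\alpha\le\big(2^{-1/d}B+C_3(6+4B)^\alpha\big)\sigma^\alpha .$$
As $\alpha<1$, this is at most $B\sigma^\alpha$ for a sufficiently large constant $B$. Take $c=v^H$. ∎

**Corollary 1 (equivalent sparse regularizations).** *Under assumption 1, let $n'=\lfloor n+B(1+n)^{1-1/d}\rfloor$. Then the following hold:*

*i. The Ivanov and Phillips estimates 2.2 and 2.3 hold with $n+k=n'$.*

*ii. If $T_n(\gamma)>\eta^2+\gamma r^2$ for some $\gamma>0$, then no $n$-term function satisfies Miller's constraints. Otherwise, some $n'$-term function does.*

*iii. For every $\gamma>0$,*
$$T_{n'}(\gamma)\le\sup_{\rho\ge0}\ \min_{c\in\mathbb R^m}\big(\Phi_\gamma(f_c)+\rho(|c|_0-n)\big)\le T_n(\gamma).$$

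**Proof.** Items i and ii follow by theorem 1 and proposition 1. By linear programming duality, the middle term in item iii is the minimum of $\sum_jw_jT_j(\gamma)$ over probability vectors $w$ on $\{0,\dots,m\}$ with mean at most $n$. Some optimal $w$ has at most two nonzero entries, and we apply theorem 1 to the corresponding minimizers. ∎

By item iii, the same number of additional units also reconciles a bound on the number of units with a price per unit.

**Remark 1.** Theorem 2 compares as follows with the earlier estimates.

- For diagonal matrices $A_l$, one may take $d=1$. The surplus is then bounded, as the Shapley-Folkman lemma predicts. Theorem 2 shows that it stays bounded for all banded matrices with given bandwidth and spectral bounds.
- Askari et al. (2022, theorem 2.1) work with a convex relaxation, which has the advantage of being efficiently computable. Their surplus exceeds the rank of the data matrix, so it gives no information at full rank. Ours does not depend on $m$, but it refers to the sparse Tikhonov problem, which is itself nonconvex.

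**Remark 2.** The inputs themselves need not be separated if the centers are restricted to a $q$-separated subset $\Lambda$ of them and every unit cube contains a bounded number of inputs. Indeed, $(\mathcal K^2)_{\Lambda\Lambda}\succeq(\mathcal K_{\Lambda\Lambda})^2$, and the entries of $(\mathcal K^2)_{\Lambda\Lambda}$ are bounded by a multiple of $F_1*F_1$. The constant $B$ then also depends on that number.

## 4 Lower Estimates for Separated Inputs

The lower estimates come from samples made up of two groups of $n$ points. Tikhonov regularization is indifferent between fitting one group and fitting the other, and fitting part of a group has a cost proportional to the boundary of that part. The picture is borrowed from phase coexistence in statistical mechanics (Ruelle, 1969).

For symmetric weights $\omega_{ij}\ge0$, we write $\mathcal D_\omega(w)=\sum_{i<j}\omega_{ij}(w_i-w_j)^2$.

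**Proposition 6.** *Let $\mathcal K=\mathcal K_0\oplus\mathcal K_1$ have blocks of size $n$, let $M_b=\mathcal K_b^2+\mathcal K_b$, and let $h,\Delta\in(0,1]$. Let $\omega$ have row sums at most $1$ and satisfy $\mathcal D_\omega(\mathbf 1_R)\ge h\min\{|R|,n-|R|\}$ for all $R\subseteq\{1,\dots,n\}$. Suppose that $v^0,v^1\in\mathbb R^n$ have the following properties:*

*i. $(v^b\circ w)^TM_b(v^b\circ w)\ge\|w\|_2^2+\mathcal D_\omega(w)$ for all $w$, with equality for $w=\mathbf 1$.*

*ii. $\sum_j|v_i^b(\mathcal K_b)_{ij}v_j^b|\le2$ for all $i$.*

*iii. $|(v^0)^T\mathcal K_0v^0-(v^1)^T\mathcal K_1v^1|\ge\Delta n$.*

*Then for $v=(v^0,v^1)$ and $y=(\mathcal K+I)v$,*
$$k_n\ge\frac{n\Delta\min\{\Delta,h\}}{512}.\tag{4.1}$$

**Proof.** By item i, $v$ has no zero entries, so each $c\in\mathbb R^{2n}$ can be written as $c=v\circ(\mathbf 1-w)$. Then
$$m\,\mathcal E_{\mathbf z}(f_c)+\|f_c\|_K^2=W(w)+\text{const},\qquad W(w)=(v\circ w)^T(M_0\oplus M_1)(v\circ w).\tag{4.2}$$
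Let $f_0$ and $f_1$ have the coefficients $(v^0,0)$ and $(0,v^1)$. Both have $W=n$. Let $\bar a=(\Psi(f_0)+\Psi(f_1))/2$. Suppose that $\Psi(f_c)\le\bar a$ and $|c|_0\le n+k$, where $k\ge0$ is smaller than the right-hand side of equation 4.1.

Then $W(w)\le n$, and the set $R=\{i:w_i=1\}$ has at least $n-k$ elements. Let $\xi=w-\mathbf 1_R$, and let $\mathcal D$ be the sum of the forms $\mathcal D_\omega$ over the two blocks. By item i,
$$n\ge W(w)\ge|R|+\|\xi\|_2^2+\mathcal D(w).\tag{4.3}$$
So $|R|\le n$ and $\|\xi\|_2^2+\mathcal D(w)\le k$. Since $\mathcal D(\xi)\le2\|\xi\|_2^2$, we get $\mathcal D(\mathbf 1_R)\le2\mathcal D(w)+2\mathcal D(\xi)\le4k$.

Thus $R$ differs in at most $4k/h$ indices from a union $R'$ of whole blocks. As $k+4k/h<n$, the set $R'$ is exactly one block, and $\mathbf 1_{R'}$ corresponds to one of the functions $f_b$. The vector $\zeta=w-\mathbf 1_{R'}$ satisfies $\|\zeta\|_1\le\sqrt{2nk}+4k/h$ and $\|\zeta\|_2^2\le10k/h$. By item ii,
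$$\big|\|f_c\|_K^2-\|f_b\|_K^2\big|\le4\|\zeta\|_1+2\|\zeta\|_2^2\le4\sqrt{2nk}+36k/h .$$

On the other hand, equation 4.3 gives $W(w)\ge n-k$. Together with equation 4.2 and $\Psi(f_c)\le\bar a$, this implies $\bar a_1-k\le\|f_c\|_K^2\le\bar a_1$. By item iii, $\big|\bar a_1-\|f_b\|_K^2\big|\ge\Delta n/2$. Hence
$$\Delta n/2\le4\sqrt{2nk}+37k/h .$$
By the choice of $k$, each term on the right is smaller than $\Delta n/4$, a contradiction. ∎

The hypothesis of the next theorem holds for the gaussian and Matérn kernels, since the logarithmic derivatives of their profiles are bounded above by a negative constant for large arguments.

**Theorem 3.** *Let $\varphi(u)=\varphi_0(\|u\|_2)$ be as in assumption 1, with $\varphi_0(0)=1$ and $\varphi_0>0$. Suppose that for some $a>0$, $\varphi_0(t)e^{at}$ is nonincreasing for large $t$. Then for every $q>0$, there is $B'>0$ such that for every $n\ge2$, some sample of size $2n$ with $q$-separated inputs and $|y_i|\le2$ has*
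$$k_n\ge B'n^{1-1/d}.$$

**Proof.** *The index set.* Let $\ell=\lceil n^{1/d}\rceil$, and let $\Lambda$ consist of the first $n$ points of $\{0,\dots,\ell-1\}^d$ in lexicographic order. Let $G$ be the adjacency matrix of the nearest-neighbor graph on $\Lambda$.

If $i,i+u\in\Lambda$, join them by a shortest lattice path whose shape depends only on $u$ and whose decreasing steps come first. The path stays in $\Lambda$, because this set is closed under decreasing coordinates within the cube. For fixed $u$, each edge lies on at most $\|u\|_1$ of these paths. Hence for $s=1,2$,
$$\sum_{i:\ i,\,i+u\in\Lambda}|w_{i+u}-w_i|^s\le\|u\|_1^s\sum_{i<j}G_{ij}|w_i-w_j|^s .\tag{4.4}$$
Taking $s=1$ and $w=\mathbf 1_R$ and summing over $u$, we get $2|R|(n-|R|)\le(2\ell)^dd\ell\,\mathcal D_G(\mathbf 1_R)$. So
$$\mathcal D_G(\mathbf 1_R)\ge c_dn^{-1/d}\min\{|R|,n-|R|\},\qquad c_d=\frac1{d\,2^{2d+1}}.\tag{4.5}$$
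The graph is connected, so its number $E$ of edges satisfies $n/2\le E\le dn$.

*One group.* Let $\mathcal K_\sigma$ be the Gram matrix of the points $\sigma\Lambda$, and let $\varepsilon=\varphi_0(\sigma)$. All the following estimates refer to $\sigma\to\infty$ and are uniform in $n$. We measure matrices in the submultiplicative norm
$$\|A\|_*=\sum_u(1+\|u\|_1)^2\max_i|A_{i,i+u}| .$$
For large $\sigma$ and $u\ne0$, one has $\varphi_0(\sigma\|u\|_2)\le\varepsilon e^{-a\sigma(\|u\|_2-1)}$. So $\mathcal K_\sigma=I+\varepsilon G+o(\varepsilon)$ in this norm. Let $S$ be the diagonal matrix with entries $(-1)^{\|i\|_1}$. Then
$$S\mathcal K_\sigma S=I-\varepsilon G+o(\varepsilon),\qquad M'=S(\mathcal K_\sigma^2+\mathcal K_\sigma)S=2I-3\varepsilon G+o(\varepsilon).\tag{4.6}$$

We scale $M'$ to have unit row sums, as in Marshall and Olkin (1968). The function $\frac12g^TM'g-\sum_i\ln g_i$ has a minimum point $g$ in the open positive orthant, and there $g_i(M'g)_i=1$ for all $i$. At the largest coordinate, this gives $\|g\|_\infty^2\le1/2+O(\varepsilon)$. It then gives $g_i^2=1/2+O(\varepsilon)$ for every $i$.

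Let $v=Sg$. By the row-sum condition,
$$(v\circ w)^T(\mathcal K_\sigma^2+\mathcal K_\sigma)(v\circ w)=\|w\|_2^2-\sum_{i<j}g_ig_jM'_{ij}(w_i-w_j)^2\ge\|w\|_2^2+\big(\tfrac32\varepsilon-o(\varepsilon)\big)\mathcal D_G(w).$$
Here the remainder in equation 4.6 has been bounded by equation 4.4 with $s=2$. For $w=\mathbf 1$, the left-hand side equals $n$. Moreover, equation 4.6 gives $S\mathcal K_\sigma S=\frac12M'+\frac\varepsilon2G+o(\varepsilon)$, so
$$v^T\mathcal K_\sigma v=\frac n2+\frac{\varepsilon E}2+o(\varepsilon)\,n .\tag{4.7}$$

*Two groups.* Fix a small $\varepsilon>0$, independently of $n$, and choose $\sigma_0,\sigma_1\ge q$ with $\varphi_0(\sigma_0)=\varepsilon$ and $\varphi_0(\sigma_1)=2\varepsilon$. By equations 4.5 to 4.7, proposition 6 applies to $\mathcal K_{\sigma_0}\oplus\mathcal K_{\sigma_1}$ with
$$\omega=\varepsilon G,\qquad h=c_d\,\varepsilon\,n^{-1/d},\qquad\Delta=\varepsilon/5 .$$
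The sums in its item ii are $1/2+O(\varepsilon)$, and $|y_i|=\sqrt2+O(\varepsilon)$. We obtain $k_n\ge c_d\varepsilon^2n^{1-1/d}/2560$.

Finally, place $\sigma_0\Lambda$ and a translate of $\sigma_1\Lambda$ in $\mathbb R^d$. As they move apart, their Gram matrix tends to $\mathcal K_{\sigma_0}\oplus\mathcal K_{\sigma_1}$. By proposition 1(iv), the bound holds once they are sufficiently distant. ∎

## 5 Estimates in Terms of the Condition Number

Separation provides both good conditioning and a geometric structure. The next theorem determines what conditioning achieves alone.

**Theorem 4.** *Let $\kappa\ge1$ and let $n$ be a positive integer. Then the following hold:*

*i. If the extreme eigenvalues of $\mathcal K$ satisfy $\lambda_{\max}/\lambda_{\min}\le\kappa$, then $k_n\le\min\{n,\lceil16(\kappa-1)^2n\rceil\}$.*

*ii. Some kernel and sample with $\lambda_{\max}/\lambda_{\min}\le\kappa$ have $k_n\ge2^{-17}\min\{1,(\kappa-1)^2\}\,n$.*

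**Proof.** (i) Let $k=\lceil16(\kappa-1)^2n\rceil$ and $\varepsilon=1-1/\kappa$. We may assume $k<n$, so that $\varepsilon<1/5$. Let $c^0,c^1$ be the coefficients of two $n$-term minimizers of $\Phi_\gamma$. By proposition 1(ii), it suffices to attain every squared norm between theirs by an $(n+k)$-term function with $\Phi_\gamma\le T_n(\gamma)$.

Let $M=\mathcal K^2/m+\gamma\mathcal K$. Orthogonality and the norm $\|\cdot\|$ below refer to the inner product defined by $M$. For a suitable $c^*$, one has $\Phi_\gamma(f_c)=\|c-c^*\|^2+\text{const}$. Each $c^b$ is the orthogonal projection of $c^*$ on the coordinates in its support $S_b$. So $\|c^0\|=\|c^1\|$. If this value is zero, there is nothing to prove. Otherwise we rescale $y$ to make it $1$.

The bilinear form $N(c,c')=(\lambda_{\min}/m+\gamma)\,c^T\mathcal Kc'$ has spectrum in $[1-\varepsilon,1]$ relative to $M$. Hence
$$|N(c,c')|\le\tfrac\varepsilon2\|c\|\|c'\|\quad\text{for orthogonal }c,c'.\tag{5.1}$$
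Write $N(c)=N(c,c)$ and $s=\varepsilon\|c^0-c^1\|\le2/5$. Applying equation 5.1 to $c^0-c^1$ and $c^0+c^1$ gives $|N(c^0)-N(c^1)|\le s$. We may assume $s>0$.

Fix $b$. For $U\supseteq S_b$, let $c^U$ be the projection of $c^*$ on the coordinates in $U$. The vector $g=M(c^*-c^b)$ vanishes on $S_b$, and
$$\|c^U-c^b\|^2=g_U^T(M_{UU})^{-1}g_U .$$
The point $c^{S_0\cup S_1}$ is equidistant from $c^0$ and $c^1$, so its distance from $c^b$ is at least $\|c^0-c^1\|/2$. Form $U$ by adding to $S_b$ the $k$ indices of $S_{1-b}\setminus S_b$ with the largest $|g_i|$, or all of them if there are fewer. The condition number of $M$ is at most $\kappa^2$, so
$$\|c^U-c^b\|^2\ge\frac k{n\kappa^2}\cdot\frac{\|c^0-c^1\|^2}4\ge s^2 .$$

The vectors supported in $U$ with $\Phi_\gamma\le T_n(\gamma)$ form the ball of center $c^U$ and radius $\|c^U-c^b\|$. Let $w$ be the vector of length $s$ in the direction of $c^U-c^b$, which is orthogonal to $c^b$. By the triangle inequality, both points $(1\pm s)c^b+w$ lie in this ball. By equation 5.1,
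$$N\big((1+s)c^b+w\big)-N(c^b)\ge2s(1-\varepsilon)-(1+s)\varepsilon s\ge s/2,$$
$$N\big((1-s)c^b+w\big)-N(c^b)\le-s(2-s)(1-\varepsilon)+\varepsilon s+s^2\le-s/2 .$$
So on this ball, $N$ takes every value within $s/2$ of $N(c^b)$. The two intervals for $b=0,1$ cover all the values between $N(c^0)$ and $N(c^1)$.

(ii) Let $\kappa>1$, and now set $\varepsilon=\min\{1,\kappa-1\}/4$, $\varepsilon_0=\varepsilon$, and $\varepsilon_1=2\varepsilon$. On a set of $2n$ points, take the kernel with Gram matrix $\mathcal K_0\oplus\mathcal K_1$, and let
$$\mathcal K_b=I-\frac{\varepsilon_b}n\mathbf 1\mathbf 1^T,\qquad v^b=\frac{\mathbf 1}{\sqrt{\tau_b}},\qquad\tau_b=(1-\varepsilon_b)(2-\varepsilon_b).$$
The condition number is at most $1/(1-2\varepsilon)\le\kappa$. One has
$$(v^b\circ w)^TM_b(v^b\circ w)=\|w\|_2^2+\frac{2/\tau_b-1}{n}\sum_{i<j}(w_i-w_j)^2,$$
with $2/\tau_b-1\ge\varepsilon$. The sums in proposition 6(ii) are at most $(1+\varepsilon_b)/\tau_b\le2$, and $(v^b)^T\mathcal K_bv^b=n/(2-\varepsilon_b)$. So proposition 6 applies with $\omega_{ij}=\varepsilon/n$, $h=\varepsilon/2$, and $\Delta=\varepsilon/4$. ∎

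For every fixed $\kappa>1$, the worst case is therefore linear in $n$. The sublinear bound of theorem 1 is due to the geometry of the inputs.

## 6 Estimates for Clustered Inputs

Without separation, low dimension does not help. The next proof uses the flat limit of gaussian Gram matrices (see Barthelmé & Usevich, 2021, for the general theory); we derive the case that we need.

**Theorem 5.** *For the kernel $K(u,v)=e^{-(u-v)^2}$ on $\mathbb R$ and every $n\ge2$, some sample with $2n$ distinct inputs has $k_n=n$.*

**Proof.** Let $\mathcal K_\sigma$ be the Gram matrix of $0,\sigma,\dots,(n-1)\sigma$. For a centered normal random variable $\omega$ of variance $2$,
$$c^T\mathcal K_\sigma c=\mathbb E\Big|\sum_{j=0}^{n-1}c_je^{\mathrm ij\sigma\omega}\Big|^2 .$$
Let the columns of the invertible matrix $V$ contain the coefficients of the polynomials $(\zeta-1)^j$, $j=0,\dots,n-1$, and let $D=\operatorname{diag}(\sigma^j)$. Then $D^{-1}V^T\mathcal K_\sigma VD^{-1}$ is the Gram matrix of the random variables $((e^{\mathrm i\sigma\omega}-1)/\sigma)^j$. As $\sigma\to0$, it tends to the positive-definite Gram matrix of the variables $(\mathrm i\omega)^j$.

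Inverting, we find that for a suitable positive multiple $\lambda_\sigma$ of $\sigma^{2n-2}$,
$$\lambda_\sigma\mathcal K_\sigma^{-1}\to vv^T.\tag{6.1}$$
Here $v$ is the normalized last column of $V$. Its entries are proportional to signed binomial coefficients, so none is zero.

Consider $\mathcal K=\mathcal K_{\sigma^2}\oplus\mathcal K_\sigma$ and $y=(2v,\sqrt3\,v)$. We rescale the two criteria as $\tilde\Psi(f)=(\lambda_{\sigma^2}\|f\|_K^2,\ m\,\mathcal E_{\mathbf z}(f))$. Let $f_b$ be the combination of the units in block $b$ that interpolates the outputs of that block. By equation 6.1, $\tilde\Psi(f_0)\to(4,3)$ and $\tilde\Psi(f_1)\to(0,4)$. So
$$\tfrac14\tilde\Psi(f_0)+\tfrac34\tilde\Psi(f_1)\to(1,15/4).\tag{6.2}$$

Suppose that $k_n<n$ along a sequence $\sigma\to0$. Then there are vectors $c$, each with a zero entry, such that $\tilde\Psi(f_c)$ is at most the left-hand side of equation 6.2. The fitted values $\mathcal Kc$ are bounded. Along a subsequence, they converge to some $(u^0,u^1)$, and the position of the zero entry is fixed.

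By equation 6.1, the bound on the norm gives $|v^Tu^0|\le1$. The zero entry gives $v^Tu^b=0$ for the block $b$ that contains it. The limit of $m\,\mathcal E_{\mathbf z}(f_c)$ is at least
$$(2-v^Tu^0)^2+(\sqrt3-v^Tu^1)^2,$$
which is at least $4$ in both cases $b=0$ and $b=1$. This contradicts the bound $15/4$.

So $k_n=n$ for small $\sigma$. By proposition 1(iv), the same holds when the two clusters are placed sufficiently far apart on the line. ∎

## 7 On Algorithms for the Constrained Problems

Without sparsity, Ivanov and Phillips problems are commonly solved by adjusting $\gamma$ until the Tikhonov solution meets the constraint. With sparsity, the norm may jump across the prescribed value. Theorem 1 repairs this procedure, and it does not require exact minimizers.

**Proposition 7.** *Under assumption 1, let $f_0,f_1$ be $n$-term functions with $\Phi_{\gamma_b}(f_b)\le T_n(\gamma_b)+\varepsilon$ and $\|f_0\|_K\le r\le\|f_1\|_K$. Let $n'$ be as in corollary 1. Then some $n'$-term combination $f$ of their units satisfies*
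$$\|f\|_K\le r,\qquad\mathcal E_{\mathbf z}(f)\le I_n(r)+\varepsilon+|\gamma_0-\gamma_1|\,r^2 .$$

**Proof.** As $T_n(\gamma_b)\le I_n(r)+\gamma_br^2$, we have
$$\mathcal E_{\mathbf z}(f_b)\le I_n(r)+\varepsilon+\gamma_b\big(r^2-\|f_b\|_K^2\big).$$
Choose $t$ so that $(1-t)(r^2-\|f_0\|_K^2)=t(\|f_1\|_K^2-r^2)$. This common value lies in $[0,r^2]$, and theorem 1 gives the claim. ∎

Thus one can bisect on $\gamma$ and merge the last two solutions. The merge is constructive. Propositions 2 and 3 are explicit. In proposition 4, where $P=3$, one can enumerate the cells containing the at most $12$ end points and solve a linear feasibility problem of fixed size for each choice. So each of the $H$ rounds takes a polynomial number of arithmetic operations, although we make no claim of practical efficiency.

The Tikhonov problems themselves remain to be solved. Greedy methods were analyzed by Zhang (2002). Exact algorithms for quadratic problems with a price per variable and a structured matrix were given by Bhathena, Fattahi, Gómez, and Küçükyavuz (2026).

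The orders in Table 1 are sharp, but we have not optimized the constants. The behavior of $k_n$ for independent random inputs, which are typically not uniformly separated, remains open.

## Appendix: Tools from Measure Theory and Kernel Interpolation

The first result is due to Stromquist and Woodall (1985).

**Theorem 6.** *For any $P$ nonatomic Borel probability measures on a compact interval and any $\theta\in[0,1]$, there is a union of at most $P$ subintervals to which each of the measures assigns the value $\theta$.*

The second is a consequence of Wendland (2005, theorem 12.3).

**Theorem 7.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be even, continuous, and integrable, with an everywhere positive Fourier transform. For every $q>0$, there is $\lambda>0$ such that, for all finite sets of points with mutual distances at least $q$, the smallest eigenvalue of the matrix $(\varphi(x_i-x_j))$ is at least $\lambda$.*
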